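# The Per-Action Regret Frontier of Sleeping Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which per-action regret guarantees can hold simultaneously in adversarial sleeping bandits. For every sequence of sets of available arms, we give a linear program that decides, up to a universal constant factor, whether a learner who knows this sequence can keep its expected regret against each arm $a$ below a prescribed budget $B_a$. In particular, suppose that arms $a$ and $b$ are available together in at most $M_{ab}$ rounds and that $\sum_{b\ne a}M_{ab}/B_b\le B_a$ for all $a$. Then an algorithm that knows only $M$ and $B$ has expected regret at most $2B_a$, however many arms and rounds there are. With no advance knowledge of availability, the same budgets are met up to a factor $O(\ln K)$ for $K$ arms, and this factor is necessary. We also determine the optimal dependence on the number $T_a$ of rounds in which arm $a$ is available. With at most $A$ available arms in each of $T$ rounds, the best bound of the form $\kappa\sqrt{T_a}$ has $\kappa=\Theta(\min\{(AK)^{1/4},(A^2T)^{1/6},T^{1/2}\})$.

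## 1 INTRODUCTION

In many applications of multi-armed bandits, the options change over time: products go out of stock, and a treatment suits only some patients. The *sleeping bandits* model (Kleinberg et al., 2010) captures this by making only a subset of the $K$ arms active in each round. The *per-action regret* $R(a)$ compares the learner with arm $a$ on the $T_a$ rounds in which $a$ is active (Freund et al., 1997; Blum and Mansour, 2007). A learner therefore has $K$ objectives, measured on different and overlapping sets of rounds.

With full information these objectives barely interfere. One algorithm obtains $R(a)=\tilde O(\sqrt{T_a})$ for all arms (Gaillard et al., 2014; Luo and Schapire, 2015). With bandit feedback they do interfere, because exploring one arm adds to the regret against every other active arm.

The closest work is that of Nguyen and Mehta (2024). With at most $A$ active arms per round, they proved bounds of order $\sqrt{TA\ln K}$ and $\sqrt{T\sqrt{AK}}$, improving on Gaillard et al. (2023). These bounds are the same for all arms, so they are vacuous for an arm that is rarely active. Building on Daniely et al. (2015), they also constructed an instance on which a good uniform bound forces regret $\Omega(T_a)$ against some arm. Thus a trade-off exists, but its shape was unknown.

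Trade-offs between arms have been studied when no arm sleeps (Even-Dar et al., 2008; Koolen, 2013). For stochastic bandits, Lattimore (2015) showed that the attainable budgets are essentially those with $B_a\ge\min\{T,\sum_{b\neq a}T/B_b\}$. That setting has only one pattern of availability, and one reference arm can be compared with all others.

We describe the trade-off for *every* pattern of availability. The answer is an accounting rule. In each round, an active arm $b$ is either ignored, which costs $b$ one unit, or explored, which costs every other active arm $1/B_b$. Call the budgets *affordable* if these choices can be made fractionally so that no arm pays more than its budget. Our main result is that, for every schedule of active sets,

$$B\text{ affordable}\ \Longrightarrow\ 5B\text{ achievable},\qquad\qquad B\text{ achievable}\ \Longrightarrow\ 8000B\text{ affordable}.$$

We have not optimized the constants.

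### Overview of Main Results and Techniques

**Table 1:** Bounds on $\mathbb E[R(a)]$, up to constant factors.

| Algorithm | Advance knowledge of availability | Bound | Matching lower bound |
|---|---|---|---|
| SB-EXP3 (Nguyen and Mehta, 2024) | None | $\sqrt{TA\ln K}$ | – |
| FTARL (Nguyen and Mehta, 2024) | $A$ | $\sqrt{T\sqrt{AK}}$ | – |
| SB-MATCH (this work) | The schedule | $B_a$, for any affordable $B$ | Every schedule and every $B$ |
| SB-PROD (this work) | None | $B_a\ln K$, for any affordable $B$ | The factor $\ln K$ |
| SB-POOL (this work) | $A$ | $\sqrt{T_a\sqrt{AK}}$ | All $T\ge\sqrt{K^3/A}$ |

The sections are arranged as follows, with proofs in the appendices.

- Section 3 gives the upper bounds. A potential that sums over arms typically loses a factor depending on $K$, whereas affordability is a local condition. Section 3.1 avoids this loss by keeping the remaining budgets above the zeros of a matching polynomial. Section 3.2 gives an efficient algorithm for unknown schedules.
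- Section 4 replaces $T$ by $T_a$ in the bound of FTARL. It needs no extra logarithmic factor and no knowledge of the schedule.
- Section 5 gives the lower bounds. The main one turns any dual solution of the linear program into a family of hard environments.

## 2 PRELIMINARIES

There are $K\ge2$ arms, indexed by $[K]$. In round $t=1,\dots,T$, an adversary reveals a nonempty set $\mathbb A_t\subseteq[K]$ and fixes hidden losses $\ell_{a,t}\in[0,1]$ for $a\in\mathbb A_t$. The learner pulls $i_t\in\mathbb A_t$ and sees only $\ell_{i_t,t}$. An *oblivious* adversary makes all its choices in advance. A *non-oblivious* one may react to earlier rounds. The *schedule* is $(\mathbb A_1,\dots,\mathbb A_T)$. With $\mathbb T_a=\{t:a\in\mathbb A_t\}$, the per-action regret is

$$R(a)=\sum_{t\in\mathbb T_a}(\ell_{i_t,t}-\ell_{a,t}).$$

A *profile* is a vector $B\in[1,\infty)^K$. It is **achievable** on a schedule if some algorithm, given the schedule, has $\mathbb E[R(a)]\le B_a$ for all $a$ and all oblivious loss sequences.

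A *plan* assigns a number $z_{b,t}\in[0,1]$ to each round $t$ and each $b\in\mathbb A_t$. For a given profile, its *load* on arm $a$ is

$$L_a(z)=\sum_{t\in\mathbb T_a}c_{a,t}(z),\qquad c_{a,t}(z)=1-z_{a,t}+\sum_{b\in\mathbb A_t\setminus\{a\}}\frac{z_{b,t}}{B_b}.\tag{1}$$

The profile is **affordable** on the schedule if some plan has $L_a(z)\le B_a$ for all $a$. This is a linear feasibility problem, and it does not depend on the order of the rounds.

**Notations.** Let $T_a=|\mathbb T_a|$, and let $T_{ab}=|\mathbb T_a\cap\mathbb T_b|$ be the *overlap* of $a$ and $b$. Let $A\in\{2,\dots,K\}$ bound $|\mathbb A_t|$. We write $\mathbf 1_{\mathbb S}$ for the indicator vector of a set $\mathbb S$, $e_i$ for a standard basis vector, and $\partial_a$ for the derivative in coordinate $a$. Vector inequalities are coordinatewise.

**Remark 1.** The plan $z\equiv1$ shows that $B$ is affordable if $\sum_{b\ne a}T_{ab}/B_b\le B_a$ for all $a$. For long overlaps this is also necessary up to a factor of 2. Indeed, if $T_{ab}\ge2B_b$, then a feasible plan has $\sum_{t\in\mathbb T_a\cap\mathbb T_b}z_{b,t}\ge T_{ab}-B_b\ge T_{ab}/2$.

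## 3 REGRET UPPER BOUNDS FOR EVERY SCHEDULE

### 3.1 Known Overlaps

For a symmetric nonnegative matrix $M$, the multivariate matching polynomial of Heilmann and Lieb (1972) is

$$P_M(y)=\prod_{a<b}(1-M_{ab}\partial_a\partial_b)\prod_{a=1}^Ky_a=\sum_{\text{matchings }\mu\text{ on }[K]}\ \prod_{\{a,b\}\in\mu}(-M_{ab})\prod_{a\text{ unmatched}}y_a .$$

As in Marcus et al. (2015), the region *above the zeros* of a real polynomial $P$ is

$$\mathcal U(P)=\{y\in\mathbb R^K: P(y')>0\text{ for all }y'\ge y\}.$$

Algorithm 1 stores the remaining overlaps in $M$ and an estimate of the remaining budgets in $y$. It maintains the invariant $y\in\mathcal U(P_M)$.

> **Algorithm 1: SB-MATCH**
>
> **Input:** overlap bounds $M$ and a profile $B$. Initialize $y=2B$.
>
> For each round $t$:
> 1. Receive $\mathbb A_t$. Decrease $M_{ab}$ by 1 for all distinct $a,b\in\mathbb A_t$.
> 2. Let $x=y-\mathbf 1_{\mathbb A_t}$. For $i\in\mathbb A_t$, let $p_i\propto\max\{0,\partial_iP_M(x)\}$. If all these numbers vanish, let $p$ be uniform on $\mathbb A_t$.
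> 3. Draw $i_t\sim p$ and observe $\ell_{i_t,t}$.
> 4. With probability $\ell_{i_t,t}$, set $y=x+e_{i_t}/p_{i_t}$. Otherwise leave $y$ unchanged.

**Theorem 2.** *Suppose $\sum_{b\ne a}M_{ab}/B_b\le B_a$ for all $a$. Against any non-oblivious adversary that keeps $T_{ab}\le M_{ab}$ for all $a\neq b$, Algorithm 1 guarantees*
$$\mathbb E[R(a)]\le2B_a\quad\text{for all }a\in[K].$$

**Corollary 3.** *If $B$ is affordable on a schedule, then $5B$ is achievable on it. The guarantee also holds for non-oblivious losses.*

**Analysis Sketch.** In expectation, $y_a$ decreases by at least the regret against $a$. Every point of $\mathcal U(P_M)$ is nonnegative, so it suffices to maintain the invariant. Let $D=\sum_{a\in\mathbb A_t}\partial_a$. The polynomial before Step 1 is $e^{-D^2/2}$ applied to the polynomial after it. Since $P_M$ is affine in each variable, the value $P_M(x+e_i/p_i)$ does not depend on which arm is drawn, and it is at least $(P_M+DP_M)(x)$. Comparing how $e^{-D^2/2}$ and $1+D$ move the zeros gives the key lemma.

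**Lemma 4.** *Let $Q$ and $P$ be the matching polynomials before and after Step 1. If $y\in\mathcal U(Q)$, then $y\in\mathcal U(P)$, and $x+e_i/p_i\in\mathcal U(P)$ whenever $p_i>0$.*

**Remark 5.** If the overlaps are known and every arm is active in at most $n$ rounds, Theorem 2 gives regret $2\sqrt{(A-1)n}$, with no dependence on $K$ or $T$. Algorithm 1 is not efficient: direct evaluation of $P_M$ takes time exponential in $K$.

### 3.2 Unknown Schedules

Our remaining algorithms share one update. It takes a set $\mathbb S\subseteq\mathbb A_t$ of *admitted* arms, with weights $w_a>0$ and rates $\eta_a\in(0,1/4]$. It draws $i=i_t$ from $p_a=\eta_aw_a/\sum_{b\in\mathbb S}\eta_bw_b$ and sets

$$w_a'=w_a\left(1+\eta_a\frac{(1+\ell_{i,t})(p_i-\mathbb 1\{a=i\})}{p_i+6\eta_i}\right),\qquad a\in\mathbb S.\tag{2}$$

If $\mathbb S$ is empty, any active arm is pulled and no weight changes. This update combines Prod with multiple learning rates (Gaillard et al., 2014) and implicit exploration (Kocák et al., 2014; Neu, 2015). Zimmert and Marinov (2024) used biased Prod updates for non-sleeping bandits.

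> **Algorithm 2: SB-PROD**
>
> **Input:** a profile $B$. Initialize $w_a=1$, $\eta_a=1/(4B_a)$ and $L_a=0$.
>
> For each round $t$:
> 1. Receive $\mathbb A_t$ and compute prices $q_a=B_a^{-1}\exp(L_a/(4B_a))$.
> 2. Admit $\mathbb S_t=\{b\in\mathbb A_t:\sum_{a\in\mathbb A_t\setminus\{b\}}q_a\le B_bq_b\}$.
> 3. With $z_{b,t}=\mathbb 1\{b\in\mathbb S_t\}$, add $c_{a,t}(z)$ to $L_a$ for each $a\in\mathbb A_t$.
> 4. Pull an arm and update the weights by (2).

**Theorem 6.** *Against any non-oblivious adversary whose realized schedule always makes $B$ affordable, Algorithm 2 guarantees $\mathbb E[R(a)]\le16B_a\ln(2K)$. Moreover, with probability at least $1-\delta$,*
$$R(a)\le20B_a\ln(2K/\delta)\quad\text{for all }a\in[K].$$

**Analysis Sketch.** Steps 1–3 build a plan online, using the exponential prices of Aspnes et al. (1997). Its loads are $O(B_a\ln K)$. The next lemma shows that update (2) charges each arm for the rates of the *other* admitted arms only, as in (1).

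**Lemma 7.** *Update (2) preserves $\sum_{a\in\mathbb S}w_a$ and satisfies $2/3\le w'_a/w_a\le3/2$. For each $a\in\mathbb S$,*
$$\mathbb E_{i\sim p}\Big[e^{\eta_a(\ell_{i,t}-\ell_{a,t})}\frac{w_a}{w'_a}\Big]\le\exp\Big(12\eta_a\sum_{b\in\mathbb S\setminus\{a\}}\eta_b\Big).$$

**Remark 8.** Algorithm 2 uses $O(|\mathbb A_t|)$ operations per round. Its factor $\ln K$ is optimal over all profiles (Theorem 11), although particular profiles allow less. SB-EXP3 loses only $\sqrt{\ln K}$ on the profile $B_a=\sqrt{TA}$.

## 4 PER-ACTION STRONGLY ADAPTIVE UPPER BOUNDS

Nguyen and Mehta (2024) call a bound *per-action strongly adaptive* if it is sublinear in $T_a$ and independent of $T$. Consider $B_a=\kappa\sqrt{T_a}$. By Cauchy–Schwarz,

$$\sum_{b\neq a} \frac{T_{ab}}{B_b}\le\frac1\kappa\sum_{b\ne a}\sqrt{T_{ab}}\le\frac{\sqrt{AKT_a}}{\kappa}.$$

So $\kappa=(AK)^{1/4}$ is affordable on every schedule. Algorithm 3 attains this profile without knowing the schedule or the counts $T_a$.

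It keeps an *account* $(b,g,d)$ for each arm $b$, *pool* $g\in\mathbb Z_{\ge0}$ and *offset* $d\in\mathbb Z$. On first use, the account has weight $\pi_d=(1+|d|)^{-2}$ and *level* $j=0$. At level $j$ its rate is

$$\min\{1/4,\ 2^{j/4}\theta_{g,d}\},\qquad\theta_{g,d}=\big(\pi_d\,\kappa\,2^{(g+d)/2}\big)^{-1}.$$

> **Algorithm 3: SB-POOL**
>
> **Input:** $\kappa\ge1$.
>
> For each round $t$:
> 1. Let $n_b=|\mathbb T_b\cap[t]|$. Admit $\mathbb S_t=\{b\in\mathbb A_t:n_b>\kappa^2\}$. If it is empty, pull any active arm and end the round.
> 2. Call $\lfloor\log_2n_b\rfloor$ the *age* of $b$. Let $A_{t,s}$ count the admitted arms of age $s$. Choose $g_t\in\arg\max_s2^{-s/3}A_{t,s}$.
> 3. Apply (2), where an admitted arm $b$ of age $s$ uses the account $(b,g_t,s-g_t)$.
> 4. If an account at level $j$ now has weight at least $2^{j+2}\pi_d$, reduce its weight to $2^{j+1}\pi_d$ and raise its level to $j+1$.

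Define
$$\kappa_*=\min\{(AK)^{1/4},\ (A^2T)^{1/6},\ T^{1/2}\}.$$

**Theorem 9.** *With $\kappa=\min\{(AK)^{1/4},(A^2T)^{1/6}\}$, against any non-oblivious adversary, Algorithm 3 guarantees*
$$\mathbb E[R(a)]\le O(\kappa_*)\,\mathbb E\big[\sqrt{T_a}\big]\quad\text{for all }a\in[K].$$

**Analysis Sketch.** Weight moves only within a pool, and each pool has total weight $O(K)$. Step 4 raises the rate of a successful account, in the spirit of Agarwal et al. (2017). The regret of that account then sums geometrically over its levels. Each promotion discards weight, so few accounts reach high levels. The choice of $g_t$ makes the total cost of offset $d$ decay geometrically in $|d|$.

## 5 MATCHING LOWER BOUNDS

All three lower bounds use oblivious adversaries. The first completes the characterization.

**Theorem 10.** *If $B$ is achievable on a schedule, then $8000B$ is affordable on it.*

The proof fixes dual weights on the arms and makes a random half of the arms optimal. Every other arm is slightly worse, and its own guarantee forces the learner to explore it. This extends the change-of-measure argument of Lattimore (2015), which has one optimal arm and constant gaps. Here the cost of exploring an arm varies with the arms active beside it. We therefore let the gap follow this cost, so that the learner cannot gather its information in cheap rounds.

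**Theorem 11.** *Let $K=2^d$, $A=2$ and $T=K-1$. For every algorithm that is not given the schedule, there is an instance on whose schedule the profile $(1,\dots,1)$ is achievable, but $\mathbb E[R(a)]\ge\frac12\log_2K$ for some arm $a$.*

By Theorems 6 and 10, Algorithm 2 with input $8000B$ has regret $O(B_a\ln K)$ on every schedule on which $B$ is achievable. The worst-case price of not knowing the schedule is therefore $\Theta(\ln K)$.

**Theorem 12.** *Fix $2\le A\le K$ and $T\ge1$. Suppose an algorithm, even one given the schedule, guarantees $\mathbb E[R(a)]\le\kappa\sqrt{T_a}$ for all arms on all instances. Then $\kappa=\Omega(\kappa_*)$.*

**Remark 13.** Theorems 9 and 12 are consistent with the linear lower bound of Nguyen and Mehta (2024), in which $K$ grows with $T$. For fixed $K$, bounds of order $\sqrt{T_a}$ exist, and the best coefficient has order $(AK)^{1/4}$.

## 6 CONCLUSION

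One linear program describes the per-action regret frontier of sleeping bandits on every schedule, up to a universal constant. In particular, reordering the rounds of a known schedule changes the frontier by at most a constant factor, whereas hiding the schedule can cost $\Theta(\ln K)$.

Two questions remain open. The first is whether Theorem 2 can be attained, up to constants, in polynomial time. The second is whether a similar description exists for bandits with advice from sleeping experts, where several comparators can recommend the same arm.

## A PROOFS FOR SECTION 3.1

Let $\mathbb H$ be the open upper half of the complex plane. A real polynomial in $n$ variables is *stable* if it has no zero in $\mathbb H^n$. For $n=1$, this means that it is nonzero and real-rooted. We use the following case of Hurwitz's theorem: a nonzero limit of real-rooted polynomials of bounded degree is real-rooted. The first lemma uses standard arguments about stable polynomials.

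**Lemma 14.** *Let $P$ be stable, let $\mathbb S$ be a set of coordinates, and let $D=\sum_{a\in\mathbb S}\partial_a$.*

*(a) $P+cDP$ is stable for every real $c$.*

*(b) For real $y$, the polynomial $s\mapsto P(y+s\mathbf 1_{\mathbb S})$ is real-rooted or zero.*

*(c) If $x\in\mathcal U(P+DP)$ and $P(x)>0$, then $x\in\mathcal U(P)$.*

*Proof.* (a) Fix $\zeta\in\mathbb H^n$. All roots $s_j$ of $s\mapsto P(\zeta+s\mathbf 1_{\mathbb S})$ have negative imaginary part. Hence $(DP/P)(\zeta)=\sum_j1/(-s_j)$ is zero or has negative imaginary part. In both cases $1+c(DP/P)(\zeta)\ne0$.

(b) For $\varepsilon>0$, the polynomial $s\mapsto P(y+s(\mathbf 1_{\mathbb S}+\varepsilon\mathbf 1))$ has no root in $\mathbb H$. Let $\varepsilon\to0$.

(c) Let $G=P+DP$ and $h=P/G=1/(1+DP/P)$. By the proof of (a), $\operatorname{Im}h\ge0$ on $\mathbb H^n$. Take a real $u\ge x$, so that $G(u)>0$. For any $v$ with positive entries and small $\varepsilon>0$,
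$$0\le\operatorname{Im}h(u+\mathrm i\varepsilon v)=\varepsilon\langle\nabla h(u),v\rangle+O(\varepsilon^2).$$
Thus $\nabla h\ge0$ on $\{u\ge x\}$. There $h(u)\ge h(x)>0$, and so $P(u)=h(u)G(u)>0$. ∎

### A.1 Comparing the Largest Roots

Write $\rho(f)$ for the largest root of a real-rooted polynomial $f$.

**Lemma 15.** *Let $f$ be real-rooted of degree at least 1. Then $f+f'$ and $e^{-\partial^2/2}f$ are real-rooted, and*
$$\max\{\rho(f),\ \rho(f+f')+1\}\le\rho\big(e^{-\partial^2/2}f\big).$$

*Proof.* By Lemma 14(a), the operators $1\pm c\partial$ preserve real-rootedness. Hence $f+f'$ is real-rooted, and so is
$$f_\tau=e^{-\tau\partial^2/2}f=\lim_{m\to\infty}\big(1-\tfrac{\tau}{2m}\partial^2\big)^mf\qquad(\tau\ge0).$$
These polynomials have the same leading term as $f$. In degree 1 the claim holds with equality. In higher degree, continuity of the roots lets us assume that $f$ is monic with simple roots.

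*Step 1: the speed of the largest root.* The computation in this step is the root dynamics of Calogero (1978). Let $r=r(\tau)=\rho(f_\tau)$. While this root is simple, put $\xi_j=1/(r-r_j)>0$ for the other roots $r_j$ of $f_\tau$. Let $\sigma_k$ be the $k$-th elementary symmetric polynomial of the $\xi_j$. Then
$$f_\tau^{(k+1)}(r)=(k+1)!\,\sigma_kf_\tau'(r).$$
Since $\partial_\tau f_\tau=-f_\tau''/2$, we have $\dot r=f_\tau''(r)/(2f_\tau'(r))=\sigma_1$. It follows that
$$\frac{d}{d\tau}f_\tau'(r)=(2\sigma_1^2-3\sigma_2)f_\tau'(r),\qquad\frac{d}{d\tau}f_\tau''(r)=(6\sigma_1\sigma_2-12\sigma_3)f_\tau'(r).$$
The quotient rule and Newton's identity give
$$\dot\sigma_1=-2(\sigma_1^3-3\sigma_1\sigma_2+3\sigma_3)=-2\sum_j\xi_j^3\in[-2\sigma_1^3,\,0].$$

Let $\Delta=1/\sigma_1(0)$. Because $\sigma_1$ does not increase, every gap $r-r_j$ stays at least $\Delta$. So the largest root remains simple for all $\tau$. The lower bound on $\dot\sigma_1$ gives $\sigma_1(\tau)^{-2}\le\Delta^2+4\tau$. Integrating $\dot r=\sigma_1$,
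$$\alpha:=r(1)-r(0)\ge\tfrac12\big(\sqrt{\Delta^2+4}-\Delta\big)>0 .$$
In particular $\rho(f)\le\rho(f_1)$ and $\Delta\ge1/\alpha-\alpha$.

*Step 2: the largest root of $f+f'$.* It remains to show that $f+f'>0$ at $s=\rho(f)-\delta$ whenever $\delta<1-\alpha$. This is clear for $\delta\le0$, so let $0<\delta<1-\alpha$. Then $\Delta-\delta>(1-\alpha)/\alpha>0$. Hence $s$ lies between the two largest roots of $f$, and $f(s)<0$. At $\tau=0$ we have $\xi_j\le1/\Delta$ and $\sum_j\xi_j=1/\Delta$. Therefore
$$1+\frac{f'(s)}{f(s)}=1-\frac1\delta+\sum_j\frac{\xi_j}{1-\delta\xi_j}\le1-\frac1\delta+\frac1{\Delta-\delta}<1-\frac1{1-\alpha}+\frac{\alpha}{1-\alpha}=0 .$$
Multiplying by $f(s)<0$ completes the proof. ∎

### A.2 Proof of Lemma 4

Matching polynomials are affine in each variable, and on such polynomials $\partial_a^2=0$. As operators on them, for $m\ge0$,
$$e^{-m\partial_a\partial_b}=1-m\partial_a\partial_b=\big(1-\sqrt{m/2}\,(\partial_a+\partial_b)\big)\big(1+\sqrt{m/2}\,(\partial_a+\partial_b)\big).$$
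The product $\prod_ay_a$ is stable, and $M$ stays nonnegative because the adversary respects the overlap bounds. So $P$ is stable by Lemma 14(a). With $\mathbb S=\mathbb A_t$, we also have $D^2/2=\sum_{\{a,b\}\subseteq\mathbb S}\partial_a\partial_b$. Hence $Q=e^{-D^2/2}P$.

Take any $y'\ge y$ and let $f(s)=P(y'+s\mathbf 1_{\mathbb S})$. Then
$$\big(e^{-\partial^2/2}f\big)(s)=Q(y'+s\mathbf 1_{\mathbb S})>0\quad\text{for all }s\ge0 .$$
Thus $f$ is nonzero with positive leading coefficient, and it is real-rooted by Lemma 14(b). Lemma 15 gives $f(0)>0$ and $(f+f')(-1)>0$. Both are immediate if $f$ is constant. Since $y'\ge y$ was arbitrary,
$$y\in\mathcal U(P)\qquad\text{and}\qquad x\in\mathcal U(P+DP).$$

Let $Z=\sum_{i\in\mathbb S}\max\{0,\partial_iP(x)\}$, so that $P(x)+Z\ge(P+DP)(x)>0$.

If $Z=0$, Lemma 14(c) gives $x\in\mathcal U(P)$, and the claim follows. If $Z>0$ and $p_i>0$, then
$$P(x+e_i/p_i)=P(x)+\partial_iP(x)/p_i=P(x)+Z>0 .$$
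The point $x+e_i/p_i$ also lies in $\mathcal U(P+DP)$, so Lemma 14(c) places it in $\mathcal U(P)$. ∎

### A.3 Proof of Theorem 2

*The invariant holds initially.* We use the induction of Heilmann and Lieb (1972). Fix $y\ge2B$, and let $F(V)$ be the matching polynomial of the arms in $V$, evaluated at $y$. We claim that $F(V)\ge B_aF(V\setminus\{a\})>0$ for all $a\in V$. We have $F(\emptyset)=1$. By induction on $|V|$,
$$F(V)=y_aF(V\setminus\{a\})-\sum_{b\in V\setminus\{a\}}M_{ab}F(V\setminus\{a,b\})\ge\Big(2B_a-\sum_{b\neq a}\frac{M_{ab}}{B_b}\Big)F(V\setminus\{a\}),$$
which proves the claim. So $2B\in\mathcal U(P_M)$, and Lemma 4 maintains the invariant in every round.

*The invariant implies $y\ge0$.* Add $s$ to every coordinate of $y$ except $y_a$. The value of $P_M$ becomes $y_as^{K-1}+O(s^{K-2})$. It is positive for all $s\geq0$, so $y_a\ge0$.

*The regret.* Condition on the past and on the adversary's choices in round $t$. If $a\notin\mathbb A_t$, then $y_a$ does not change. If $a\in\mathbb A_t$, its expected decrease is
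$$\sum_ip_i\ell_{i,t}-\ell_{a,t}\mathbb 1\{p_a>0\}\ \ge\ \sum_ip_i\ell_{i,t}-\ell_{a,t}.$$
The vector $y$ takes finitely many values, so all expectations exist. Summing over the rounds gives $\mathbb E[R(a)]\le2B_a-\mathbb E[y_a^{\rm final}]\le2B_a$. ∎

### A.4 Proof of Corollary 3

Let $z$ be a feasible plan and $\mathbb S_t=\{b\in\mathbb A_t:z_{b,t}\ge1/2\}$. Let $M$ hold the overlaps of the sets $\mathbb S_t$. By (1), arm $a$ belongs to $\mathbb A_t\setminus\mathbb S_t$ in at most $2B_a$ rounds, and $\sum_{b\ne a}M_{ab}/B_b\le2B_a$.

Run Algorithm 1 on the nonempty sets $\mathbb S_t$ with the profile $\sqrt2B$. In the other rounds, pull any active arm. Theorem 2 gives $\mathbb E[R(a)]\le2\sqrt2B_a+2B_a\le5B_a$. ∎

## B PROOFS FOR SECTION 3.2

### B.1 Proof of Lemma 7

The total change in weight is proportional to $\sum_ap_a(p_i-\mathbb 1\{a=i\})=0$. Put $u_b=1+\ell_{b,t}\in[1,2]$ and $v_b=u_bp_b/(p_b+6\eta_b)\in[0,u_b]$. Fix $a$ and write $\eta=\eta_a$. The ratio $w_a'/w_a$ equals $1+\eta v_i\in[1,3/2]$ if $i\ne a$. It equals $1-\eta u_a(1-p_a)/(p_a+6\eta)\in[2/3,1]$ if $i=a$.

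Let $Z_i=e^{\eta(u_i-u_a)}w_a/w'_a-1$ when arm $i$ is drawn. For $i\neq a$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
$$Z_i\le\eta\,\frac{(u_i-v_i)-(u_a-\eta)}{1+\eta v_i}\le\eta(u_i-v_i)-\frac{\eta u_a(1-\eta)}{1+2\eta}\le\eta(u_i-v_i)-\frac{\eta u_a}{1+4\eta}.$$
The last step uses $\eta\le1/4$. Also $p_i(u_i-v_i)=6\eta_iv_i\le12\eta_i$. For $i=a$,
$$p_aZ_a=\frac{p_a\,\eta u_a(1-p_a)}{p_a+6\eta-\eta u_a(1-p_a)}\le\frac{p_a}{p_a+4\eta}\,\eta u_a(1-p_a)\le\frac{\eta u_a(1-p_a)}{1+4\eta}.$$
In $\sum_ip_iZ_i$, the terms containing $u_a$ cancel. This leaves $\mathbb E[Z_i]\le12\eta\sum_{b\ne a}\eta_b$, and $1+x\le e^x$ finishes the proof. ∎

By Jensen's inequality, Lemma 7 implies
$$\mathbb E_i[\ell_{i,t}-\ell_{a,t}]\le\frac1{\eta_a}\mathbb E_i\Big[\ln\frac{w_a'}{w_a}\Big]+12\sum_{b\in\mathbb S\setminus\{a\}}\eta_b.\tag{3}$$

### B.2 Proof of Theorem 6

*The loads.* Let $z$ be the algorithm's plan, and let $z^*$ be a feasible plan for the realized schedule. For any plan $z'$ and any prices $q$,
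$$\sum_{a\in\mathbb A_t}q_ac_{a,t}(z')=\sum_{b\in\mathbb A_t}\Big[(1-z'_{b,t})q_b+\frac{z'_{b,t}}{B_b}\sum_{a\in\mathbb A_t\setminus\{b\}}q_a\Big].\tag{4}$$
Step 2 minimizes this expression.

Let $q_{\rm tot}=\sum_{a\in\mathbb A_t}q_a$. All active arms but at most one have $q_b\le q_{\rm tot}/2$. If such an arm is admitted, then $1/B_b\le2q_b/q_{\rm tot}$. Hence $\sum_{b\in\mathbb S_t}1/B_b\le3$ and $c_{a,t}(z)\le4$.

Let $q_{a,t}$ be the price at the start of round $t$, and let $\Phi_t=\sum_aB_aq_{a,t}$. Prices never decrease, and $e^x-1\le2x$ on $[0,1]$. Therefore
$$\Phi_{t+1}-\Phi_t\le\frac12\sum_{a\in\mathbb A_t}q_{a,t}c_{a,t}(z)\le\frac12\sum_{a\in\mathbb A_t}q_{a,t}c_{a,t}(z^*)\le\frac12\sum_{a\in\mathbb A_t}q_{a,T+1}c_{a,t}(z^*).$$
Summing over $t$ gives $\Phi_{T+1}\le K+\Phi_{T+1}/2$. Thus $L_a(z)\le4B_a\ln(2K)$ for all $a$.

*The regret.* Define
$$X_a=\sum_{t:\,a\in\mathbb S_t}\Big(\ell_{i_t,t}-\ell_{a,t}-\sum_{b\in\mathbb S_t\setminus\{a\}}\frac3{B_b}\Big),$$
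so that $R(a)\le X_a+3L_a(z)$. Iterating Lemma 7 gives $\mathbb E[e^{\eta_aX_a}/w_a^{\rm final}]\le1$. Since the total weight is $K$, we get $\mathbb E[e^{\eta_aX_a}]\le K$.

Jensen's inequality gives $\mathbb E[X_a]\le4B_a\ln K$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $X_a\le4B_a\ln(K^2/\delta)$ for all $a$. Adding $3L_a(z)\le12B_a\ln(2K)$ proves both claims. ∎

## C PROOFS FOR SECTION 4

We prove Theorem 9. Fix an arm $a$. Let $G$ be the number of arms that are ever admitted, so that $G\le\min\{K,TA/\kappa^2\}$.

The rounds in which $a$ is active but not admitted contribute at most $\min\{T_a,\kappa^2\}\le\kappa\sqrt{T_a}$. By (3), the other rounds contribute at most $\mathbb E[X+12Y]$, where
$$X=\sum_{t:\,a\in\mathbb S_t}\frac1{\eta_{a,t}}\ln\frac{w'_{a,t}}{w_{a,t}},\qquad Y=\sum_{t\in\mathbb T_a}\sum_{b\in\mathbb S_t}\eta_{b,t}.$$
Here the rates and weights are those of the accounts used in Step 3. We bound $X$ and $Y$ on every sample path. Sums over accounts include only those that are used.

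### C.1 Bounding the Levels

Let $J(b,g,d)$ be the final level of an account. If $J\ge1$, its last promotion discarded weight at least $2^J\pi_d$. If $J=0$, then $2^J\pi_d$ is its initial weight. Update (2) preserves the weight of each pool, and the initial weights in a pool sum to at most $G\sum_d\pi_d\le3G$. Hence
$$\sum_b2^{J(b,g,d)}\le6G/\pi_d\qquad\text{for all }g,d.\tag{5}$$

### C.2 Bounding $X$

At level $j$, an account has a constant rate and starts with weight $2^j\pi_d$. Its weight after each update is below $6\cdot2^j\pi_d$. The logarithms in that level therefore sum to at most $\ln6<2$. So one account contributes at most
$$2\sum_{j=0}^J\big(4+2^{-j/4}/\theta_{g,d}\big)\le8(J+1)+13\pi_d\,\kappa\,2^{s/2},\qquad s=g+d.$$
Summed over $s\le\log_2T_a$ and all $d$, the second term is $O(\kappa\sqrt{T_a})$.

For the first term, the choice of $g_t$ gives
$$A_{t,g_t+d}\le2^{d/3}A_{t,g_t}.\tag{6}$$
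A used account therefore has $-3\log_2A\le d\le s$. By (5), the terms $8(J+1)$ sum to $O(\ln^3(2AGT_a))=O((AGT_a)^{1/4})$. Since $(AG)^{1/4}\le\kappa+\sqrt{AG}/\kappa$,
$$X\le O\big(\kappa+\sqrt{AG}/\kappa\big)\sqrt{T_a}.$$

### C.3 Bounding $Y$

Fix $g$ and $d$, and let $s=g+d$. Let $N_b$ count the rounds of $\mathbb T_a$ in which account $(b,g,d)$ is used, and let $N=\sum_bN_b$. An arm is active with age $s$ in at most $2^s$ rounds, so $N_b\le2^s$. We claim that $N\le\min\{U_d,V_d2^s\}$, where
$$(U_d,V_d)=\begin{cases}(2^{d/3}AT_a,\ G)&d\le0,\\ (AT_a,\ 2^{-2d/3}G)&d>0.\end{cases}$$
The bounds $N\le AT_a$ and $N\le G2^s$ are immediate. By (6), also $N\le2^{d/3}\sum_{t\in\mathbb T_a}A_{t,g}\le2^{d/3}\min\{AT_a,G2^g\}$. This proves the claim. In both cases,
$$U_d^{1/2}V_d^{1/4}=2^{-|d|/6}(AT_a)^{1/2}G^{1/4}.$$

By Hölder's inequality and (5), these accounts contribute to $Y$ at most
$$\theta_{g,d}\sum_bN_b2^{J(b,g,d)/4}\le\theta_{g,d}N^{3/4}\Big(\frac{6G2^s}{\pi_d}\Big)^{1/4}\le\frac{(6G)^{1/4}}{\kappa\,\pi_d^{5/4}}\,2^{-s/4}\min\{U_d,V_d2^s\}^{3/4}.$$
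Splitting at $2^s=U_d/V_d$ gives two geometric series, so
$$\sum_s2^{-s/4}\min\{U_d,V_d2^s\}^{3/4}\le10\,U_d^{1/2}V_d^{1/4}.$$
Consequently,
$$Y\le\frac{16\sqrt{AGT_a}}{\kappa}\sum_{d\in\mathbb Z}(1+|d|)^{5/2}2^{-|d|/6}=O\big(\sqrt{AGT_a}/\kappa\big).$$

Finally, $\sqrt{AG}/\kappa\le\min\{\sqrt{AK}/\kappa,\ A\sqrt T/\kappa^2\}\le\kappa$ for the stated $\kappa$. Thus $\mathbb E[R(a)]\le O(\kappa)\,\mathbb E[\sqrt{T_a}]$. The third term of $\kappa_*$ follows from $R(a)\le T_a\le\sqrt{T}\sqrt{T_a}$. ∎

## D PROOFS FOR SECTION 5

An *environment* draws independent Bernoulli losses with means $\mu_{a,t}\in[1/4,3/4]$. A guarantee for all oblivious loss sequences holds in every environment by averaging.

For such means, $\mathrm{KL}(\mathrm{Ber}(\mu)\|\mathrm{Ber}(\mu'))\le\frac{16}3(\mu-\mu')^2$. Consider one algorithm in two environments $\mu$ and $\mu'$. The chain rule and Pinsker's inequality give
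$$\mathbb E\sum_t(\mu_{i_t,t}-\mu'_{i_t,t})^2\le\frac1{50}\quad\Longrightarrow\quad|\Pr(\mathcal E)-{\Pr}'(\mathcal E)|\le\frac14\tag{7}$$
for every event $\mathcal E$ determined by the pulled arms. The expectation may be taken in either environment.

A *gap table* $\epsilon_{a,t}\in[0,1/8]$ defines the environment $\mu_{a,t}=1/2+\epsilon_{a,t}$.

### D.1 The Cost of Exploring One Arm

**Lemma 16.** *Fix an algorithm that achieves $B$, an arm $b$, a number $\lambda\ge0$, and weights $v_t\ge0$ for $t\in\mathbb T_b$. There are gaps $(\epsilon_t)_{t\in\mathbb T_b}$ such that, for every gap table with $\epsilon_{b,t}=\epsilon_t$,*
$$\sum_{t\in\mathbb T_b}\min\Big\{\lambda,\frac{v_t}{B_b}\Big\}\le64\lambda B_b+2000\,C_b,\qquad C_b:=\mathbb E\sum_{t\in\mathbb T_b}v_t\epsilon_t\mathbb 1\{i_t=b\}.$$

*Proof.* Write $\beta=B_b$. Let $H$ consist of the $\min\{T_b,\lfloor800\beta^2\rfloor\}$ rounds of $\mathbb T_b$ with the largest weights. We give one choice of gaps for the rounds outside $H$ and another for those in $H$.

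*First choice.* Let $\epsilon_t=\epsilon=1/(200\beta)$ on $\mathbb T_b$. Form $\mu'$ by adding $2\epsilon$ to the mean of every other arm in the rounds of $\mathbb T_b$. Under $\mu'$, arm $b$ is better than every other active arm by at least $\epsilon$.

Let $N$ count the rounds of $\mathbb T_b$ with $i_t\ne b$. The guarantee for $b$ gives $\mathbb E'[N]\le\beta/\epsilon=200\beta^2$, so $\Pr'(N\le800\beta^2)\ge3/4$. Since $4\epsilon^2\mathbb E'[N]\le1/50$, (7) gives $\Pr(N\le800\beta^2)\ge1/2$. On this event, the rounds in which $b$ is not pulled have total weight at most that of $H$. Hence
$$C_b\ge\frac1{400\beta}\sum_{t\in\mathbb T_b\setminus H}v_t.\tag{8}$$

*Second choice.* Suppose more than $64\beta$ rounds of $H$ have positive weight. By continuity, there is $\nu>0$ with $\sum_{t\in H}\min\{1,v_t/\nu\}=64\beta$. Let $\epsilon_t=\frac18\min\{1,v_t/\nu\}$ on $H$ and $\epsilon_t=0$ elsewhere, so that $\sum_t\epsilon_t=8\beta$. Form $\mu'$ by changing the mean of $b$ to $1/2-\epsilon_t$.

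The guarantee for $b$ gives $\mathbb E'\sum_t\epsilon_t\mathbb 1\{i_t\ne b\}\le\beta$. So under $\mu'$, with probability at least $3/4$, we have $\sum_t\epsilon_t\mathbb 1\{i_t=b\}\ge4\beta$. On this event, Cauchy–Schwarz gives
$$W:=\sum_t\epsilon_t^2\mathbb 1\{i_t=b\}\ge16\beta^2/|H|\ge1/50 .$$
If $\mathbb E[W]<1/200$, then (7) gives $\Pr(W\ge1/50)\ge1/2$, a contradiction. So $\mathbb E[W]\ge1/200$. Since $v_t\ge8\nu\epsilon_t$,
$$C_b\ge8\nu\,\mathbb E[W]\ge\nu/25.\tag{9}$$
Moreover,
$$\sum_{t\in H}\min\{\lambda,v_t/\beta\}\le\max\{\lambda,\nu/\beta\}\sum_{t\in H}\min\{1,v_t/\nu\}\le64\lambda\beta+64\nu.$$
If at most $64\beta$ rounds of $H$ have positive weight, set $\nu=0$. Then (9) and the bound $64\lambda\beta+64\nu$ hold trivially.

Use whichever choice has the larger right-hand side in (8) and (9). This decision does not depend on the other arms' gaps. The sum in the lemma is then at most $64\lambda\beta+1600C_b+400C_b$. ∎

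### D.2 Proof of Theorem 10

Fix $\lambda\in\mathbb R^K_{\ge0}$ and a set $\mathbb U\subseteq[K]$. Give the arms of $\mathbb U$ zero gaps, and let $v_t^{\mathbb U}=\sum_{a\in\mathbb U\cap\mathbb A_t}\lambda_a$. Give each $b\notin\mathbb U$ the gaps of Lemma 16 for $\lambda_b$ and $v^{\mathbb U}$. In this environment,
$$\sum_{b\notin\mathbb U}C_b=\mathbb E\sum_tv_t^{\mathbb U}\epsilon_{i_t,t}=\sum_{a\in\mathbb U}\lambda_a\mathbb E[R(a)]\le\sum_{a\in\mathbb U}\lambda_aB_a .$$
Summing Lemma 16 over $b\notin\mathbb U$ gives the deterministic inequality
$$\sum_{b\notin\mathbb U}\sum_{t\in\mathbb T_b}\min\{\lambda_b,v_t^{\mathbb U}/B_b\}\le2000\langle\lambda,B\rangle.\tag{10}$$

Now choose $\mathbb U$ uniformly at random, and let $V_{b,t}=\sum_{a\in\mathbb A_t\setminus\{b\}}\lambda_a$. The event $b\notin\mathbb U$ has probability $1/2$. Given this event, $v_t^{\mathbb U}$ and $V_{b,t}-v_t^{\mathbb U}$ have the same distribution. The map $v\mapsto\min\{\lambda_b,v/B_b\}$ is subadditive, so its conditional mean at $v_t^{\mathbb U}$ is at least half its value at $V_{b,t}$. Averaging (10) and using identity (4),
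$$\min_z\sum_a\lambda_aL_a(z)=\sum_b\sum_{t\in\mathbb T_b}\min\{\lambda_b,V_{b,t}/B_b\}\le8000\langle\lambda,B\rangle .$$

This holds for every $\lambda\ge0$, and the loads are affine in $z$. By the minimax theorem, a single plan has $L_a(z)\le8000B_a$ for all $a$. Replacing $B$ by $8000B$ in (1) can only reduce the loads, so $8000B$ is affordable. ∎

### D.3 Proof of Theorem 11

We use a halving construction of the kind familiar from online load balancing (Azar et al., 1995). Place the arms in a knockout tournament of depth $d$, and let each match be one round. The two arms in the match are active. An independent fair coin decides whether the left or the right arm wins. The winner has loss 0 and advances, and the loser has loss 1.

A learner who knows the schedule pulls the arm that appears again, and either arm in the final. Its regret against each arm is at most 1.

A learner who does not know the schedule pulls the loser of a given match with probability $1/2$. Whether the eventual champion plays in that match depends only on later coins, so it is independent of this mistake. The champion plays $d$ matches. The expected regret against it is therefore $d/2$, and some fixed outcome of the coins gives at least this value. ∎

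### D.4 Proof of Theorem 12

Theorem 5.1 of Auer et al. (2002) states that $k\ge2$ always-active arms force expected regret at least $\frac1{20}\min\{\sqrt{kT},T\}$. Taking $k=2$ gives $\kappa\ge1/20$. Put $\kappa'=8000\max\{1,\kappa\}=O(\kappa)$. By Theorem 10, the profile $\kappa'\sqrt{\max\{1,T_a\}}$ is affordable on every schedule.

Let $m=\lfloor\min\{K/A,\,T/\kappa_*^2\}\rfloor\ge1$ and $n=\lfloor T/m\rfloor$. By the definition of $\kappa_*$,
$$m\ge\frac{\kappa_*^4}{2A^2},\qquad n\ge\frac{T}{2m}\ge\frac{\kappa_*^2}2 .$$
Let arm 1 be always active. Take $m$ disjoint blocks of $n$ rounds, and in each block activate $A-1$ further arms that appear nowhere else. This uses $1+m(A-1)\le K$ arms.

If $\kappa'\ge\sqrt n/2$, then $\kappa'^2\ge\kappa_*^2/8$. Otherwise a feasible plan has $\sum_tz_{b,t}\ge n-\kappa'\sqrt n\ge n/2$ for each block arm $b$. The constraint for arm 1 then gives
$$m(A-1)\frac{n/2}{\kappa'\sqrt n}\le\kappa'\sqrt T\le\kappa'\sqrt{2mn}.$$
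Hence $\kappa'^2\ge\sqrt m\,(A-1)/(2\sqrt2)\ge\kappa_*^2/8$. In both cases $\kappa=\Omega(\kappa_*)$. ∎
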